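# Exact Pose Synchronization from Multiple Relative Poses under Any Constant Margin on Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a matcher returns several relative poses per object pair, pose synchronization must select a consistent subset of them with the highest score. This problem is NP-hard. This paper shows that it becomes tractable on geometric observation graphs once the correct selection has any fixed margin ε > 0. Geometric means comparable degrees, volume doubling and a relative isoperimetric inequality, as in grids of any fixed dimension. Margin means that the correct candidates carry an average score of at least ε per edge on every cut, and stay optimal when scores are scaled by factors in [1−ε, 1]. Wrong candidates may be adversarial, mutually consistent and in the majority.

We give a deterministic three-step algorithm that identifies the correct candidates exactly, provided that their noise is below the consistency tolerance by a fixed power of the number of objects. It runs in polynomial time when each object has polylogarithmically many candidates, and in quasi-polynomial time in general. Without noise it applies to every group. Under standard complexity assumptions, the exponent must grow at least linearly in 1/ε, and the geometric assumption cannot be dropped.

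## 1. Introduction

Pose synchronization turns pairwise alignments of scans or images into one reconstruction. Under low overlap or repeated structure, the best alignment of a pair is often wrong. Sun and Huang [1] therefore keep several candidates per pair. They propagate poses through the observation graph, retain four per object, and select among these jointly. Their analysis concerns the modes of the propagated distribution under independent errors. It leaves open whether any efficient method can truncate the exploding set of hypotheses without losing the correct one.

This paper studies that question with no probabilistic model. We assume that the correct reconstruction is supported across every cut and beats each rival by a small fixed percentage of the evidence on which they disagree. We prove that on geometric graphs, with sufficiently accurate inliers, this is enough for efficient exact recovery (Theorem 1). It needs neither a majority of inliers nor a constant spectral gap.

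The difficulty is that errors are not local. Changing the selected candidates along one thin wall can move half of the scene. The correct candidate can be ranked second along an entire wall, with nothing nearby to reveal this. An algorithm must carry alternatives up to the largest scale.

Our approach has three steps. The first lists reconstructions of small patches. The second repeatedly merges patches and prunes reconstructions by comparing them in pairs. The third returns the best reconstruction of the whole graph. The main contribution is a pruning rule that never discards the truth and leaves polynomially many reconstructions, with the same exponent at every scale. The pose space is never discretized.

We also show that a low-noise, logarithmic-degree version of the synthetic benchmark of [1] has a margin whenever the true layer is observed more often than each decoy layer. Two lower bounds show that both the geometry and a margin-dependent exponent are necessary (Theorem 2).

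## 2. Related Works

Three categories of earlier work are relevant. The first proves recovery from one measurement per edge, using spectral methods, convex relaxations or cycle consistency [2–6]. These guarantees require small noise, random outliers, or mostly clean short cycles through each edge. A small margin implies none of these.

The second category handles several hypotheses through Markov random fields [7], propagation and clustering [1, 8], or optimal transport [9]. Cucuringu and Tyagi [10] analyze a random mixture of angular synchronization problems and propose the version with candidate lists as a future direction. These works give no worst-case algorithm for exact selection.

The third category concerns perturbation stability, introduced by Bilu and Linial [11]. Max-Cut is solvable under stability of order √(log n) log log n [12], and ferromagnetic Potts models under conditions involving a factor of two [14]. Stability 1+ε suffices for dense and metric Max-Cut [13], k-means in doubling metrics [15], and sum-of-radii clustering [16]. We are not aware of an earlier polynomial algorithm at stability 1+ε even for Max-Cut on the three-dimensional grid with comparable weights. That is the two-element case of our theorem.

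We borrow several ideas. Step I adapts exhaustive sampling for dense problems [13, 17]. Our comparisons resemble fusion moves [18] and patch-based elimination for spin glasses [19], and use region growing [20]. Proposition 3 is modeled on De Giorgi's density estimate for minimal surfaces; see [21] for metric spaces. Proposition 4 combines the sunflower argument [22] with the strategy of Colding–Minicozzi and Kleiner for bounding spaces of harmonic functions [23, 24].

## 3. Approach

Section 3.1 states the problem and the main theorem. Sections 3.2 to 3.4 describe the three steps. The propositions are proved in the supplementary material.

### 3.1. Problem Statement and Approach Overview

**Problem statement.** The observation graph G = (V, E) is simple and connected, with n ≥ 2 objects and minimum degree k. Each edge carries at most L candidates. A candidate a from u to v has a score w(a) ∈ (0, 1] and a rigid motion $T_a\in SE(3)$. It predicts $x_{uv}:=x_u^{-1}x_v$, where x denotes the absolute poses. Traversed backwards, it has motion $T_a^{-1}$. We choose units so that candidate translations have length at most 1.

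The *residual* of a at x is $\|x_{uv}-T_a\|$, maximized over the two directions, in the operator norm on 4×4 matrices. A *selection* F contains at most one candidate per edge and is also viewed as a subgraph. It is *τ-consistent* if some poses give all its members residual at most τ.

We write w(F) for the total score and F[U] for the part of F inside U ⊆ V. The set ∂U consists of the edges leaving U, and B(u, r) is the ball of integer radius r in G. For an edge set A, F ∩ A denotes the candidates of F on A.

**Definition 1.** A selection F\* has *margin ε ∈ (0, 1) at tolerance ρ* if

$$w(F^*\cap\partial U)\ge\varepsilon|\partial U|\quad\text{for all }U\subseteq V,\tag{M1}$$

$$w(F\setminus F^*)\le(1-\varepsilon)\,w(F^*\setminus F)\quad\text{for all }\rho\text{-consistent }F.\tag{M2}$$

We call the members of F\* *inliers*. Condition (M2) is Bilu–Linial stability. Condition (M1) holds, for example, if every edge has an inlier of score at least ε. It also allows most edges to have none.

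**Definition 2.** For an integer κ ≥ 2, G is *κ-geometric* if its degrees are at most κk and, for all u, r ≥ 1 and U ⊆ V,

$$|B(u,2r)|\le\kappa|B(u,r)|,\tag{G1}$$

$$k\min\{|B(u,r)\cap U|,\ |B(u,r)\setminus U|\}\le\kappa r\,\big|\partial U\cap E[B(u,\kappa r)]\big|.\tag{G2}$$

**Theorem 1.** There are an absolute constant c and constants C = C(κ, ε) with the following property. Let G be κ-geometric and let σ ∈ [0, 1]. Suppose a σ-consistent selection F\* has margin ε at a tolerance $\rho\ge n^c\sigma$. Then a deterministic algorithm, given κ, ε and σ, finds F\* using at most

$$n^C(2kL)^{C\log(2kL)}$$

arithmetic operations and comparisons. For σ = ρ = 0 the same holds with any group in place of SE(3), counting group operations and equality tests.

The bound is polynomial in n whenever $kL\le 2^{O(\sqrt{\log n})}$.

**Approach overview.** For every object o and radius $R=R_0,2R_0,4R_0,\dots$, we compute a list $\mathcal L(o,R)$ of selections that contains F\*[B(o, R)]. The power of two $R_0$ and a threshold β > 0 depend only on κ and ε, and are fixed in Appendix D.

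Put $\tau_i=n^{ic/4}\sigma$ for i = 0, …, 4. For a selection F, obtain poses $x^F$ by composing candidates along a spanning forest, with each root at the identity. Call F *admissible* if all its residuals at $x^F$ are at most τ₁. On a first reading, set every threshold to zero.

### 3.2. Step I: Local Candidate Generation

Let B = B(o, R₀) and B′ = B(o, R₀+1). Let s be a sufficiently large multiple of log(2kL), depending on κ and ε. Enumerate all sequences of s *seeds* in B′ and all selections Y of at most 3s candidates inside B′. Each choice produces a member of $\mathcal L(o,R_0)$ as follows.

1. A candidate a from a seed u to v ∈ B *proposes* the pose $x^Y_uT_a$. The proposal is *tagged* with the Y-component of u.
2. Each seed in that component, counted with multiplicity, supports the proposal with the largest score among its own proposals for v within distance τ₁ of it, or with zero if there is none.
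3. Each v ∈ B adopts the pose and tag of its best-supported proposal. If some v has no proposal, abandon this choice.
4. On every edge of B whose ends have the same tag, select the highest-scoring candidate with residual at most τ₃, if there is one.

**Proposition 1.** The list $\mathcal L(o,R_0)$ has size $(2kL)^{O(s)}$ and contains F\*[B(o, R₀)].

### 3.3. Step II: Merging and Pruning

Let R ≥ 2R₀. Put W = B(o, 2R) and Ω = B(o, t₀), where t₀ ∈ [(κ+2)R, (κ+3)R) minimizes |∂Ω|.

**Merging.** Take a maximal set of centers in Ω with pairwise distances greater than R/4. Their number is bounded in terms of κ, and their balls of radius R/2 cover the edges inside Ω. Choose one member of $\mathcal L(z,R/2)$ for each center z, take the union, and restrict it to Ω. The *pool* consists of all admissible selections obtained in this way.

**Comparing two selections.** For F and F′ in the pool, we use the following notions, all symmetric in F and F′.

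- A *block* is a connected component of (Ω, F ∩ F′). It is *large* if it has at least β|W| vertices in W. Let Z be the union of the large blocks and S = Ω ∖ Z.
- A *link* is a path with both ends in Z that lies in one of F, F′ and has at most ℓ = 2⌈2/ε⌉ candidates outside the other.
- The pair is *aligned* if the ends u, v of every link are connected in both selections and satisfy $\|x^F_{uv}-x^{F'}_{uv}\|\le\tau_3$. This can be checked by shortest-path computations.
- A *probe* is a set A = S ∩ B(u, t) with u ∈ B(o, R) and 0 ≤ t < R. Let $X_A$ be the edges between A and S ∖ A, and let $I_A$ be the other edges meeting A. All these edges lie inside W.

**Pruning.** A selection F *survives* if it passes the following tests against every F′ in the pool, including itself.

**(T1)** $w(F'\setminus F)\le(1-\varepsilon)w(F\setminus F')+|\partial\Omega|$.

**(T2)** $\varepsilon|\partial U|\le w(F\cap\partial U)+|\partial U\cap\partial\Omega|$ for every block or probe U.

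**(T3)** If the pair is aligned, every probe A satisfies

$$(1-\varepsilon/2)\,w\big((F'\setminus F)\cap I_A\big)\le(1-\varepsilon)\,w\big((F\setminus F')\cap I_A\big)+|X_A|.$$

**(T4)** If the pair is aligned, every candidate of F′ ∖ F with both ends in Z lies on an edge where F has a candidate of strictly larger score.

Let $\mathcal L(o,R)$ consist of the distinct restrictions of the survivors to B(o, R). We first show that pruning is safe.

**Proposition 2.** If F\*[Ω] is in the pool, it survives.

Next, two survivors cannot differ near the center unless they disagree about how large blocks fit together.

**Proposition 3.** Two aligned survivors coincide on B(o, R).

Such a disagreement is witnessed by at most ℓ candidates. This bounds the list size.

**Proposition 4.** $|\mathcal L(o,R)|\le(nL)^{C'}$, where C′ depends only on κ and ε. The bound is independent of R and of the size of the pool.

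### 3.4. Step III: Optimal Pose Selection

Stop at the first R ≥ max{n, 2R₀}, so that B(o, R) = V. Return the highest-scoring member F of $\mathcal L(o,R)$, together with the poses $x^F$.

*Proof of Theorem 1.* Subsets of F\* are admissible (Appendix A). By Propositions 1 and 2 and induction, every list contains the restriction of F\*. All members of the last list are ρ-consistent, so (M2) makes F\* the unique one of highest score.

There are O(n log n) lists. Each pool is formed from boundedly many lists, whose sizes are bounded by Propositions 1 and 4. Pruning takes time polynomial in n, L and the pool size. ∎

The returned relative poses are within $n^{O(1)}\sigma$ of the truth. They can initialize a continuous refinement on the recovered inliers.

## 4. Evaluation

This section examines the assumptions of Theorem 1 analytically.

### 4.1. Observation Graphs

Tile a unit cube, flat torus or sphere of dimension d by a cubical grid of mesh h. For the sphere, project the grid from the surface of a cube.

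**Proposition 5.** Suppose every tile contains between k₀ ≥ 1 and κ₀k₀ objects. Suppose G joins all objects in equal or face-adjacent tiles, and no objects farther apart than κ₀h. Then G is κ-geometric, with κ depending only on κ₀ and d.

This covers grids and discrete tori. By Chernoff bounds, it also covers with high probability the radius graphs and symmetrized nearest-neighbor graphs of uniform random points, when the degree is at least a large multiple of log n.

### 4.2. Results on the Synthetic Model

Following [1], take L layers of poses $x^1,\dots,x^L$. The first is the truth, and the others have independent uniform rotations. Each edge has one candidate of score 1 per layer. Independently, this candidate is *genuine* with probability p in the first layer and q in the others. A genuine candidate has residual at most σ at its layer's poses. Every other candidate has an independent uniform rotation.

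**Proposition 6.** Fix L, κ and p > q. Let G be κ-geometric with k ≥ C″ log n, for a large enough C″ = C″(κ, p, q), and let $\sigma\le n^{-4}$. With probability 1 − o(1), the genuine candidates of the first layer have margin (p−q)/2 at tolerance $n^{-4}$.

Theorem 1 thus applies when $\sigma\le n^{-c-4}$, however small the constants p − q and p/L are.

### 4.3. Results on Max-Cut

A weighted Max-Cut instance is *γ-stable* if its optimal cut F\* satisfies w(F\*∖F) > γ w(F∖F\*) for every other cut F [11].

**Corollary 1.** Fix γ > 1, ω > 0 and d. On d-dimensional grids with weights in [ω, 1], γ-stable Max-Cut is solvable exactly in polynomial time.

*Proof.* Use the group {±1}, with the candidate −1 on every edge. The consistent selections are the subsets of cuts, so (M2) holds with 1 − 1/γ. An optimal cut contains at least half the weight of every ∂U, so (M1) holds with ω/2. Apply Theorem 1 with the smaller value. ∎

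### 4.4. Lower Bounds

The randomized exponential time hypothesis (ETH) states that randomized algorithms for 3-SAT need time exponential in the number of variables.

**Theorem 2.** Consider instances with σ = ρ = 0, in which every edge has an inlier and all candidates are translations along one axis.

(a) Under randomized ETH, there is c′ > 0 such that, for every sufficiently small fixed ε, no algorithm finds a consistent selection of margin ε, when one exists, in time $O(n^{c'/\varepsilon})$. This holds on two-dimensional torus grids with L = 2.

(b) Unless NP = RP, there are constants ε, L and Δ for which no polynomial algorithm does so on general graphs of maximum degree Δ.

## 5. Limitations

The algorithm establishes tractability and is not practical. Its exponent is a large polynomial in 1/ε, while the lower bound is linear. The noise must be polynomially smaller than the tolerance, so the constant noise levels in the experiments of [1] are not covered. Finally, the margin must hold everywhere, and the algorithm does not certify that it does. We leave open how to tolerate a small density of locally ambiguous objects.

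## 6. Conclusion

On geometric graphs with polylogarithmically many candidates per object and sufficiently accurate inliers, any constant margin makes exact selection possible in polynomial time. The reason is that pairwise comparisons leave only polynomially many reconstructions of a patch, whatever its size. Hypotheses can therefore be truncated at every scale without losing the correct one.

## Supplementary Material

### A. Preliminaries

**Noise.** By (M1), F\* connects V. Fix poses x\* with residual at most σ on F\* and with one object at the identity. Their translations have length at most 2n. Every motion in Appendices B–E is a product of $n^{O(1)}$ candidates, true poses and their inverses, so it has norm $n^{O(1)}$.

Write $g\approx_i h$ if $\|g-h\|\le n^{O(1)}\tau_i$. By telescoping, this relation is preserved under inverses and under products of $n^{O(1)}$ factors. In particular,

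$$x_{uv}\approx_i x'_{uv}\quad\text{if }x\text{ and }x'\text{ both have residuals}\le\tau_i\text{ on a path from }u\text{ to }v.\tag{1}$$

The finitely many hidden exponents are absolute and do not depend on c. We choose c so large that every relation $g\approx_i h$ derived below implies $\|g-h\|\le\tau_{i+1}/2$. By (1), subsets of F\* are admissible.

For a general group and σ = ρ = 0, read ‖g − h‖ as 0 if g = h and 1 otherwise. Every ≈ is then an equality, and the proofs are unchanged.

**Lemma 1.** If a ∉ F\* has residual at most ρ at x\*, then its edge carries an inlier of strictly larger score.

*Proof.* Insert a into F\*, remove any inlier on its edge, and apply (M2). ∎

**Geometry.** Put Q = 2 log₂ κ and $C_0=2\kappa(12\kappa)^Q$. Iterating (G1) gives

$$|B(u,r')|\le(2r'/r)^Q|B(v,r)|\qquad\text{for }1\le r\le r',\ v\in B(u,r').\tag{2}$$

An *r-net* of a set is a maximal subset with pairwise distances greater than r. The balls of radius ⌊r/2⌋ around its points are disjoint. By (2), for 2 ≤ r ≤ r′, any ball of radius r′ contains at most $(12r'/r)^Q$ net points. Hence the balls of radius κr around the net points overlap at most $(12\kappa)^Q$ times.

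Suppose r ≥ 2 and |U| ≤ |B(v, r)|/2 for all v ∈ U. Summing (G2) over an r-net of U gives

$$k|U|\le C_0\,r\,|\partial U|.\tag{3}$$

### B. Proof of Proposition 1

By (2), |B′| = O(k), which gives the size bound. We exhibit a choice that produces F\*[B].

For a candidate a from u to v ∈ B, put $p_a=x^*_uT_a$. Call a *far* if $\|p_a-x^*_v\|>\tau_2$. Define two functions of u′ ∈ B′, each equal to zero when no such candidate exists:

- $f_v(u')$ is the score of the inlier on u′v;
- $f_a(u')$ is the largest score of a candidate a′ from u′ to v with $\|p_{a'}-p_a\|\le\tau_2/2$.

If a is far, no candidate counted by $f_a$ is an inlier. Replacing the inliers at v by these candidates gives a ρ-consistent selection, as one sees by moving v to $p_a$. So (M2) gives $\sum f_a\le(1-\varepsilon)\sum f_v$, while (M1) gives $\sum f_v\ge\varepsilon k$.

The functions $f_v$, and $f_v-f_a$ for far a, take values in [−1, 1] and have mean at least ε²k/|B′| over B′. There are O(k²L) of them. By Hoeffding's inequality and a union bound, some sequence of s seeds gives all of them a positive sum.

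Relate two seeds if they are joined by a path of length at most three in F\*[B′]. A spanning forest of this relation yields Y ⊆ F\*, of size at most 3s, that connects all related seeds. By (1), each Y-component has a motion g with $x^Y_u\approx_0 gx^*_u$ throughout the component.

Fix v ∈ B. The seeds joined to v by inliers lie in one component. Their inlier proposals have support at least the sum of $f_v$ over the seeds, which is positive. A far proposal a has support at most the sum of $f_a$, which is smaller. Thus the adopted candidate is not far, and by Lemma 1 its edge carries an inlier. So v receives the tag of its inlier seeds and a pose $\approx_2 gx^*_v$.

The two ends of an inlier inside B receive the same tag, because their inlier seeds are related. That inlier therefore passes the final residual test. Any other candidate that passes has residual at most ρ at x\*, and loses to an inlier by Lemma 1. ∎

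### C. Proof of Proposition 2

Let F = F\*[Ω], let F′ be in the pool, and write $x'=x^{F'}$.

**(T1).** The selection F′ ∪ F\*[V∖Ω] is ρ-consistent: use x′ inside Ω and x\* outside. Apply (M2), noting that the inliers on ∂Ω have total score at most |∂Ω|.

**(T2).** This follows from (M1), since scores are at most 1.

Now let the pair be aligned. The ends u, v of a link are connected in F ⊆ F\*, so

$$x^*_{uv}\approx_1x^F_{uv}\approx_3x'_{uv}.\tag{4}$$

**(T4).** A candidate of F′ ∖ F with both ends in Z is itself a link. By (4) its residual at x\* is at most ρ. Apply Lemma 1.

**(T3).** Let H = F′ ∩ $I_A$, viewed as a graph on A ∪ Z. Give its candidates length 0 if they belong to F, and length 1 otherwise. Let d(v) ∈ [0, ∞] be the distance from v to Z.

For 0 ≤ j < ℓ/2, let $H_j$ consist of the candidates of H joining level d = j to level d = j+1. These sets are disjoint and lie in H ∖ F. We can therefore fix j with $w(H_j)\le(\varepsilon/2)\,w(H\setminus F)$.

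Form $\tilde F$ from F\* by deleting all candidates that meet A and adding $H\setminus H_j$. We claim that $\tilde F$ is ρ-consistent. When d(v) ≤ j, let z(v) be a nearest vertex of Z, with z(v) = v on Z. Define poses

$$y_v=\begin{cases}x^*_v,&v\notin A,\\ x^*_{z(v)}\,x'_{z(v)v},&v\in A,\ d(v)\le j,\\ x'_v,&v\in A,\ d(v)>j.\end{cases}$$

The middle formula is also valid on Z. Candidates of $\tilde F$ not meeting A keep their residuals at x\*. A candidate of $H\setminus H_j$, with ends v and v′, has either both ends above level j or both at level at most j. In the first case its residual is at most τ₁.

In the second case, z = z(v) and z′ = z(v′) are joined in F′ using at most 2j+1 ≤ ℓ candidates outside F. They are equal or are the ends of a link. By (4),

$$y_{vv'}=x'_{vz}\,x^*_{zz'}\,x'_{z'v'}\approx_3x'_{vv'},$$

which proves the claim. Finally,

$$w(\tilde F\setminus F^*)\ge(1-\varepsilon/2)\,w(H\setminus F),\qquad w(F^*\setminus\tilde F)\le w\big((F\setminus F')\cap I_A\big)+|X_A|.$$

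Applying (M2) to $\tilde F$ gives (T3). ∎

### D. Proof of Proposition 3

We show that S occupies little of W, and then that S would occupy more if it reached B(o, R).

For 2 ≤ r ≤ R, fix an r-net of W and assign each vertex of W to a nearest net point. This partitions W into at most $(24R/r)^Q$ *cells*, independently of the selections. Given a pair of selections and one *landmark* in each cell, call a vertex of W *stray* if it is not in the block of its cell's landmark.

**Lemma 2.** For any two survivors, possibly equal, the landmarks can be chosen so that at most $C_1(r/R)|W|$ vertices are stray. Here $C_1=3C_0\kappa(\kappa+3)^Q/\varepsilon^2$.

*Proof.* The R boundaries considered in the choice of Ω are disjoint. By (2),

$$|\partial\Omega|\le\kappa(\kappa+3)^Q\,k|W|/R.$$

Adding (T1) in both directions gives w(F △ F′) ≤ 2|∂Ω|/ε. Let D be the set of edges of G that join different blocks. Summing (T2) over the blocks gives

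$$2\varepsilon|D|\le2w(F\setminus F')+|\partial\Omega|,$$

and hence |D| ≤ 3|∂Ω|/ε².

For a net point z, let $D_z$ count the edges of D inside B(z, κr) ⊆ Ω. If a block contains at least half of B(z, r), then by (G2) it misses at most $\kappa rD_z/k$ of its vertices. Otherwise, summing (G2) over all blocks gives $|B(z,r)|\le2\kappa rD_z/k$.

In both cases, a landmark in the cell's most frequent block leaves at most $2\kappa rD_z/k$ stray vertices in the cell. By bounded overlap the total is at most C₀r|D|/k. ∎

Put b = 5/ε². Let λ ≥ C₀bκ² be a power of two, and set $\delta=(4\lambda)^{-Q}/b$ and $\delta'=4^{-Q}\delta$.

**Lemma 3.** For two aligned survivors, if S meets B(o, R), then |S ∩ W| ≥ δ′|W|.

*Proof.* For a probe A, adding (T3) in both directions gives $w((F\triangle F')\cap I_A)\le4|X_A|/\varepsilon$. No candidate of F ∩ F′ joins A to Z. Hence (T2) gives $\varepsilon|\partial A|\le4|X_A|/\varepsilon+|X_A|$, and so

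$$|\partial A|\le b|X_A|.\tag{5}$$

Take u ∈ S ∩ B(o, R). Put $A_t=S\cap B(u,t)$, $s_t=|A_t|$ and $\theta(t)=s_t/|B(u,t)|$. We prove that θ(r) ≥ δ for all powers of two r ≤ R.

For t = 0, (5) reads deg(u) ≤ b(s₁ − 1), so θ(1) ≥ 1/b. By (2), θ(r) ≥ δ for r ≤ 2λ.

Suppose that 2λ ≤ r ≤ R/2 and θ(r) ≥ δ > θ(2r). By (2), $s_{2r}\le|B(v,r/\lambda)|/2$ for every v ∈ B(u, 2r). Choose t ∈ [r, 2r) with $s_{t+1}-s_t\le s_{2r}/r$. Every edge of $X_{A_t}$ ends in $A_{t+1}\setminus A_t$. So (3), at radius r/λ, and (5) give

$$k s_r\le ks_t\le C_0\frac r\lambda\cdot b\,\kappa k\,\frac{s_{2r}}r\le\frac{k\,s_{2r}}\kappa.$$

By (G1), θ(2r) ≥ θ(r), a contradiction. Therefore |S ∩ W| ≥ δ|B(u, R)| ≥ δ′|W|. ∎

We now fix the remaining constants. Choose a power of two m₁ > 2C₁/δ′ and put

$$\beta=\frac{\delta'}{2(24m_1)^Q}.$$

Choose a power of two m₂ ≥ m₁ with m₂ > 2C₁/β, and put R₀ = 2m₂.

*Proof of Proposition 3.* Apply Lemma 2 with r = R/m₁. Fewer than δ′|W|/2 vertices are stray. The other vertices of S ∩ W lie in at most $(24m_1)^Q$ blocks, each with fewer than β|W| vertices in W. Thus |S ∩ W| < δ′|W|, and Lemma 3 gives B(o, R) ⊆ Z.

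If the two survivors differed on an edge inside this ball, (T4) would force each to have a strictly larger score there than the other. ∎

### E. Proof of Proposition 4

Keep one survivor for each distinct restriction, and fix one of them, F₀. Use the cells of radius R/m₂, whose number is $K\le(24m_2)^Q$. For each kept F, apply Lemma 2 to (F, F₀). This gives landmarks with fewer than β|W|/2 stray vertices.

Group the selections by their landmarks $z_1,\dots,z_K$ and by which landmarks they connect. There are at most $(nK)^K$ classes. Fix one class, and give each member the K² *coordinates*

$$\pi_{ij}(F)=x^F_{z_iz_j}.$$

For a member F′, with $x'=x^{F'}$, let $P_{ij}(F')$ be the set of products

$$x'_{z_iu_1}T_{a_1}x'_{v_1u_2}T_{a_2}\cdots T_{a_m}x'_{v_mz_j},\qquad 0\le m\le\ell,$$

where each $a_t$ is any candidate from $u_t$ to $v_t$. For m = 0 the product is $x'_{z_iz_j}$. This set has at most $N=(n^2L+1)^\ell$ elements.

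**Lemma 4.** Let F ≠ F′ be in the class. After possibly exchanging them, there is a coordinate (i, j) such that

$$\|\pi_{ij}(F)-\pi_{ij}(F')\|>2\tau_2,\qquad\operatorname{dist}\big(\pi_{ij}(F),P_{ij}(F')\big)\le\tau_2/2.$$

*Proof.* By Proposition 3 the pair is not aligned. Take a link that violates alignment, say a path in F from u to v. Write $x=x^F$.

The block of u for (F, F′) is large. It therefore contains a vertex ū ∈ W that is stray for neither (F, F₀) nor (F′, F₀). Let $z_i$ be the landmark of its cell. Then u is joined to ū in F ∩ F′, and ū is joined to $z_i$ both in F ∩ F₀ and in F′ ∩ F₀. So u is connected to $z_i$ in both F and F′, and (1) gives

$$x_{uz_i}\approx_1x'_{uz_i}.$$

The same holds for v and some landmark $z_j$.

The link shows that $z_i$ and $z_j$ are connected in F. By the definition of the class they are connected in F′, and hence so are u and v. The violation must therefore be $\|x_{uv}-x'_{uv}\|>\tau_3$. Since $x_{uv}=x_{uz_i}\pi_{ij}(F)x_{z_jv}$, and likewise for x′, failure of the first claim would give $x_{uv}\approx_2x'_{uv}$, a contradiction.

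For the second claim, expand $\pi_{ij}(F)=x_{z_iu}x_{uv}x_{vz_j}$ along the link. Replace each step outside F′ by its candidate. Replace the other steps and the two outer factors by their values under x′. The result lies in $P_{ij}(F')$ and is $\approx_1\pi_{ij}(F)$. ∎

Call a coordinate *frozen* on a subfamily if its values there are pairwise within 2τ₂. Let f(m) be the largest size of a subfamily of the class with at most m unfrozen coordinates. Lemma 4 gives f(0) ≤ 1.

Take such a subfamily for m ≥ 1. Choose a maximal subset 𝓜 whose members pairwise differ by more than τ₂ in every unfrozen coordinate. For each pair in 𝓜, the coordinate supplied by Lemma 4 is unfrozen. Given F′, that coordinate, and an element of $P_{ij}(F')$, at most one member of 𝓜 is within τ₂/2 of the element. Hence

$$\binom{|\mathcal M|}{2}\le|\mathcal M|K^2N,\qquad\text{so}\qquad|\mathcal M|\le2K^2N+1.$$

If every coordinate is frozen, the subfamily has at most one member. Otherwise, by maximality, each member is within τ₂ of some member of 𝓜 in some unfrozen coordinate. Among the selections that share this member and this coordinate, the coordinate is frozen. Therefore

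$$f(m)\le K^2(2K^2N+1)\,f(m-1).$$

The class thus has at most $\big(K^2(2K^2N+1)\big)^{K^2}$ members. Since K and ℓ depend only on κ and ε, summing over the classes proves the proposition. ∎

### F. Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Degrees are Θ(k₀), and $|B(u,r)|=\Theta(k_0\min\{r,1/h\}^d)$ for r ≥ 1. It remains to prove (G2).

Let Ũ be the union of the tiles in which U contains at least half of the objects. We use the relative isoperimetric inequality: in a metric ball M of radius s, the smaller of vol(M ∩ Ũ) and vol(M ∖ Ũ) is at most $O_d(s)$ times the area of the boundary of Ũ in M. It is classical for convex Euclidean domains, and holds for the torus and sphere by Buser's inequality [25].

Take M of radius O(rh) containing all tiles that meet B(u, r). Let f boundary facets of Ũ meet M. Then all but O(rf) of these tiles lie on the same side of Ũ. Each such facet accounts for at least k₀²/4 edges of ∂U. Each object that disagrees with its tile's side accounts for at least k₀/2. All these edges lie in B(u, O(r)). If e edges of ∂U lie there, the minimum in (G2) is O(re/k₀). ∎

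*Proof of Proposition 6.* Every nontrivial cut has at least k/(4κ) edges. To see this, take a crossing edge uv. If either end has at least k/2 neighbors across the cut, we are done. Otherwise B(u, 2) has at least k/2 vertices on each side, and (G2) applies.

Put η = (p−q)/8, $\rho=n^{-4}$ and ρ′ = 4nρ. Let F\* be the genuine first-layer candidates, and let $O^l_u$ be the rotation of $x^l_u$. The following four events hold with probability 1 − o(1).

(i) *In every cut, at least a fraction p − η of the edges carry inliers.* This is Karger's sampling theorem [26]: if p times the minimum cut is at least a large multiple of η⁻² log n, then with high probability every sampled cut is within a factor 1 ± η of its mean.

(ii) *For every U and l ≥ 2, at most (q+η)|E[U]| + η⁻¹|U| ln n genuine candidates of layer l lie inside U.* Hoeffding's inequality bounds the failure probability for one U and l by $n^{-8|U|}$.

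(iii) *For u ≠ v and l ≠ l′, the rotations of $x^l_{uv}$ and $x^{l'}_{uv}$ are more than ρ′ apart.* The failure probability is O(n²ρ′³).

(iv) *For no 1 ≤ m ≤ n do the following exist together:* a set of 2m−1 candidates outside F\* whose genuine members form a forest in each layer; a labeling χ of their endpoints by {1, …, m}; and rotations $\Theta_1=I,\Theta_2,\dots,\Theta_m$, such that each of these candidates, from u to v, has rotation within 2ρ′ of $(\Theta_{\chi(u)}O^1_u)^{-1}\Theta_{\chi(v)}O^1_v$.

To prove (iv), condition on which candidates are genuine. By the forest condition, the noise-free rotations of the chosen candidates are independent and uniform. Rounding the $\Theta_i$ to a ρ′-net of SO(3) bounds the probability for a given m by

$$(n^4L)^{2m-1}\cdot O(\rho'^{-3})^{m-1}\cdot O(\rho'^3)^{2m-1}\le O(1/n)^m.$$

Now let F be ρ-consistent with poses x. Let (V, F ∩ F\*) have m components, and let D be the edges of G between them. Summing over components, (i) gives w(F\*∖F) ≥ (p−η)|D|. The minimum cut bound gives m − 1 ≤ 8κ|D|/k.

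Along a path in F of genuine candidates from one layer, the relative rotations of x and of that layer agree within 2nρ. In particular, on each component the rotations of x are within 2nρ of $\Theta_iO^1_u$ for some $\Theta_i$. A global rotation makes Θ₁ = I.

In each layer l ≥ 2, take a spanning forest of the genuine candidates of F. By (iv), these forests and the non-genuine candidates of F together have at most 2m−2 members. The vertex sets U of the nontrivial trees thus have total size at most 4(m−1). By (iii), the sets E[U] are disjoint and contained in D. So (ii) gives

$$w(F\setminus F^*)\le(q+\eta)|D|+O\big(\eta^{-1}(m-1)\log n\big)\le(q+2\eta)|D|$$

for C″ large. Since (q+2η)/(p−η) ≤ 1 − (p−q)/2, this proves (M2). Condition (M1) follows from (i). ∎

### G. Proof of Theorem 2

We use integer translations, rescaled at the end to length at most 1. A selection of these is consistent in SE(3) exactly when it is consistent with integer poses.

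**(a)** Under randomized ETH, 3-SAT with ν variables, O(ν) clauses and at most one solution needs time $2^{\Omega(\nu)}$ [27, 28]. The textbook reduction to Subset Sum, with slack values 1 and 2 for each clause, preserves the number of solutions. So Subset Sum on m positive integers of O(m) bits, with target t and at most one solution, needs time $2^{\Omega(m)}$.

Let j = ⌊1/(4ε)⌋ and η = 1/(4j) ≥ ε. Split the integers evenly into j groups. For each subset of group i, create an *item* whose value is its sum plus $M^i$. Take M large enough to prevent carries. Then the sets of items with total $t'=t+\sum_{i=1}^jM^i$ correspond bijectively to solutions, and each has exactly j items.

Let N − 1 be the number of items, and take the N × N torus grid. Vertical edges have the single candidate 0, with score 1. Assign each item its own gap between consecutive columns. The horizontal edges in that gap have the candidate 0 with score 1 and the item's value with score 1−η. The edges in the remaining gap have the single candidate −t′, with score 1.

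Suppose a solution exists. Let F\* use its items in every row and the score-1 candidate everywhere else. This selection is consistent and satisfies (M1).

We check (M2) row by row, since vertical edges can only lose score. If a consistent F differs from F\* on a row, uniqueness forces it to leave some edge of that row unselected. Suppose it also switches y edges from 0 to an item, and y′ ≤ j edges from an item to 0. It gains (1−η)y + y′ and loses at least y + (1−η)(y′+1). Hence

$$(1-\eta)\,\text{loss}-\text{gain}\ge(1-\eta)^2-2\eta j\ge\tfrac9{16}-\tfrac12>0.$$

So F\* has margin ε. The instance has $n=O_j(2^{2m/j})$ objects, and 1/ε ≤ 8j. Running an $O(n^{c'/\varepsilon})$ algorithm with a time limit and checking its output decides Subset Sum in time $2^{(16c'+2/j)m}\,m^{O(1)}$. This is a contradiction for small c′ and ε.

**(b)** We use the following result, hypothesized in [15] and proved in [29]. There are s > 0 and fixed bounds on clause width and variable occurrence for which, unless NP = RP, no polynomial algorithm finds a satisfying assignment under this promise: the solution α\* is unique, and every assignment at relative Hamming distance h from α\* violates at least a fraction sh of the clauses.

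Given such a formula, build the following graph, with all scores equal to 1.

- Create one anchor per variable. Join the anchors by a bounded-degree graph of edge expansion at least 1, with the candidate 0 on each edge.
- Join each anchor to a vertex for its variable, with candidates 0 and 1.
- Create a vertex for each clause, and number the satisfying assignments of the clause $\alpha^1,\alpha^2,\dots$. Join each of its variables i to it, with the candidates $3j-\alpha^j_i$ for all j. Join the anchor of its first variable to it, with the candidates 3j.

Degrees and list sizes are bounded. Place the anchors at 0, the variables at α\*, and each clause at the corresponding value 3j. This defines a consistent F\* with an inlier on every edge, so (M1) holds.

Let a consistent F leave y edges unselected. Then w(F\*∖F) − w(F∖F\*) = y. By expansion, all but 2y anchors have a common pose, which we may take to be 0. All but O(y) variables then have pose 0 or 1. Extend these values to an assignment α.

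For all but O(y) clauses, all incident edges are selected, the variables are at their values under α, and the adjacent anchor is at 0. Such a clause is at some 3j, which forces α to agree with $\alpha^j$. Thus α violates O(y) clauses, and by the promise it differs from α\* on O(y) variables.

All but O(y) vertices therefore have their true poses, so w(F\*∖F) = O(y). This is (M2) with a constant ε. Finding F\* reveals α\*. ∎
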